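# A Short Proof of Learning the Optimal Recommendation from Explorative Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yao, Li, Nekipelov, Wang and Xu, which bounds the number of recommendations their algorithm BAIR needs to find the best arm from a learning user's accept/reject decisions. We give a short proof in which one event, controlled by one union bound, yields both the correctness of BAIR and the length of its two phases. On every instance and for all sufficiently small $\delta$, this proves the theorem with the original algorithm, threshold, confidence and bound.

Some qualification is unavoidable: we show that the theorem is false as a statement uniform over instances and $\delta$. With one more lemma and a larger threshold, we prove it for all parameters with the extra term $(\delta^{-1}\log^{3/2}(1/\delta))^{1/\alpha}$, where $\alpha$ is the user's exploration parameter. BAIR needs this term already with two Gaussian arms.

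## 1 Introduction

A recommender system often serves a user who is still discovering what she likes, and who reveals only whether she takes each suggestion. Yao et al. (2022a) model this as a $K$-armed bandit in which the user keeps private confidence intervals and rejects an arm whose interval lies below another. Their Theorem 1 states that, with probability at least $1-2\delta$, the two-phase algorithm BAIR finds the best arm within $O(B)$ recommendations, where

$$
B=K^{\frac1\alpha}\delta^{-\frac1\alpha}+K^{1+\frac1{2\alpha}}\delta^{-\frac1{2\alpha}}\sqrt{\log\frac K\delta}+\frac{\alpha K}{\Delta_1^2}\log\frac{K}{\delta\Delta_1}.
$$

Here $\Delta_1$ is the gap between the two best arms. We read the last logarithm as zero when it is negative.

The original proof uses three probabilistic arguments, one each for correctness, the length of Phase-2 and the length of Phase-1. It imports a time-uniform concentration bound, goes through two case analyses, and solves three simultaneous inequalities for each arm.

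We instead measure estimation errors against the user's own interval widths, enlarged by a quarter of the gap. The enlargement makes the ordinary Chernoff bounds summable over all sample sizes, and everything after that is deterministic. One inequality shows both that the best arm survives and that the others are eliminated, and one invariant bounds Phase-1.

We do not prove the theorem exactly as printed, because it does not hold uniformly. The original correctness argument applies Hoeffding's inequality at elimination times, where the sample sizes depend on the rewards. Theorem 6 shows that no choice of BAIR's threshold repairs this within $O(B)$ recommendations. Theorem 1(a) gives the original conclusion for every instance once $\delta$ is below an explicit level. Theorem 1(b) covers all parameters, adding only the term that Theorem 6 forces.

**Related Work.** The closest work is Yao et al. (2022a), and we know of no other proof of its main theorem. The model, the algorithm, and the observation that the largest empirical mean falls in every round of Phase-1 are theirs. We reprove that observation and assume none of their lemmas. Their follow-up (Yao et al., 2022b) concerns a different model with pairwise feedback.

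The second related direction is the analysis of confidence-bound algorithms. Adding slack before summing over sample sizes is a standard step for UCB (Lattimore and Szepesvári, 2020, Chapter 8). Comparing widths with gaps follows the analysis of successive elimination (Even-Dar et al., 2006). The geometric blocking in Lemma 4 is the peeling method, as used by Garivier and Moulines (2008).

A third direction is repeated significance testing (Armitage et al., 1969; Woodroofe and Takahashi, 1982), where it is classical that repeated looks inflate the error probability. Our counterexample finds such a test inside BAIR and estimates its error by the double-sum method (Pickands, 1969).

## 2 Modeling the Explorative User

There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_j=\mu_1-\mu_j$ for $j>1$, $\Delta_1=\Delta_2$, and $H=\sum_i\Delta_i^{-2}$. Each arm has an i.i.d. sequence of 1-sub-Gaussian rewards, independent of the other arms. The average $\hat\mu_i(s)$ of its first $s$ rewards satisfies the Chernoff bound

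$$
\mathbb P\big(|\hat\mu_i(s)-\mu_i|\ge y\big)\le 2e^{-sy^2/2}\qquad(y\ge0).
$$

At a given moment, let $n_i$ be the number of acceptances of arm $i$, and write

$$
n=\sum_i n_i,\qquad \hat\mu_i=\hat\mu_i(n_i),\qquad \Gamma=\max\{0,2\alpha\log(\rho_t n)\},\qquad w_i=\sqrt{\Gamma/n_i}.
$$

Here $\alpha>0$, and $\rho_t\in[\rho_0,\rho_1]\subset(0,\infty)$ may depend arbitrarily on the history. As in the original analysis, implied constants may depend on $\alpha,\rho_0,\rho_1$. They depend on nothing else.

**The decision rule.** Say that arm $j\ne i$ *blocks* arm $i$ if

$$
\hat\mu_j-\hat\mu_i\ge w_i+w_j .
$$

The user rejects a recommended arm exactly when it is blocked. Otherwise she accepts it and privately sees its next reward.

We make explicit two conventions used in the original proofs. An arm with $n_i=0$ neither blocks nor is blocked, and an exact tie does not block when $\Gamma=0$. Thus an arm with the largest empirical mean is always accepted.

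## 3 Learning from Revealed Preferences on a Single Event

BAIR takes an integer threshold $N\ge1$.

> **Algorithm 1: Phase-1 Sweeping.** First cycle through the arms, dropping each at its first rejection, until all are dropped. After this initialization, repeat the following *round*: take the arms in turn, and recommend each one until it is rejected. Stop as soon as $n=N$, even in the middle of the initialization or a round.

> **Algorithm 2: Phase-2 Elimination.** Set $F=[K]$. While $|F|>1$, recommend an arm of $F$ with the smallest $n_i$, and eliminate it from $F$ if it is rejected. Output the remaining arm.

The threshold counts acceptances, as in the text and lemmas of Yao et al. (2022a).

**Theorem 1.** *Let $\delta\in(0,1)$. In each of the following cases, with probability at least $1-2\delta$, BAIR outputs the best arm within the stated number of recommendations.*

*(a) If $N=\lceil\rho_0^{-1}(2K/\delta)^{1/\alpha}\rceil$ and $\log(2K/\delta)\ge 8H/K$, the number is $O(B)$.*

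*(b) Let $K'=\max\{K,\log^{3/2}(1/\delta)\}$ and $N=\lceil\rho_0^{-1}(CK'/\delta)^{1/\alpha}\rceil$, for a suitable constant $C=C(\alpha,\rho_0)\ge2$. Then, for every instance and every $\delta$, the number is $O(B+R)$, where*

$$
R=\big(\delta^{-1}\log^{3/2}(1/\delta)\big)^{1/\alpha}.
$$

The threshold in (a) is the original one. The bound in (b) is again $O(B)$ whenever $K\ge\log^{3/2}(1/\delta)$. Neither threshold requires knowledge of the gaps. Table 1 shows where the recommendations are spent.

| Quantity | Bound | Source |
|---|---|---|
| Acceptances in both phases | $O(N+K+\alpha H\log(2+H))$ | Lemma 3 |
| Rejections in Phase-1 | $O(K\sqrt N)$ | Lemma 5 |
| Rejections in Phase-2 | $K-1$ | Algorithm 2 |

*Table 1: The cost of BAIR.*

### 3.1 Upper Bound for Phase-2

For real $s\ge1$, define

$$
L=\alpha\log(\rho_0N),\qquad L_s=\alpha\log(\rho_0\max\{s,N\}),\qquad v_s=\sqrt{2L_s/s}.
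$$

Both thresholds give $L\ge1$, which we assume in the lemmas. In Phase-2 we have $n\ge\max\{n_i,N\}$, so every sampled arm satisfies

$$
v_{n_i}\le w_i. \tag{1}
$$

Our event is

$$
\mathcal E_x=\Big\{\,|\hat\mu_i(s)-\mu_i|<\tfrac14\Delta_i+x\,v_s\ \text{ for all } i\in[K],\ s\ge1\Big\}.
$$

Part (a) needs only $x=1$. We state the cost bounds on the larger event $\mathcal E_2$ so that they also serve part (b).

**Lemma 2.** $\mathbb P(\mathcal E_1^c)\le 32He^{-L}/L$.

**Lemma 3.** *On $\mathcal E_1$, arm 1 is never eliminated. On $\mathcal E_2$, at every moment of Phase-2 at which $1\in F$,*

$$
n\le 4(N+K)+2b\log(2\rho_1b),\qquad\text{where } b=576\,\alpha H .
$$

Lemma 2 weakens as the gaps shrink. Part (b) uses the following gap-free substitute, which part (a) does not need.

**Lemma 4.** *With probability $1-O\big((K+L^{3/2})e^{-L}\big)$, the event $\mathcal E_2$ holds and arm 1 is never eliminated.*

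### 3.2 Upper Bound for Rejections in Phase-1

After a short warm-up, each round lowers the largest empirical mean by at least $2\sqrt{L/N}$. Our event confines this mean to an interval of length $6\sqrt L$. The logarithms cancel, which slightly improves the original bound.

**Lemma 5.** *On $\mathcal E_2$, Phase-1 ends after at most $K\big(\sqrt{N/\rho_0}+3\sqrt N+2\big)$ rejections.*

The lemmas are proved in Appendix A and combined in Appendix B.

### 3.3 The Lower Bound

The next theorem shows that neither the condition in Theorem 1(a) nor the term $R$ in Theorem 1(b) can be deleted.

**Theorem 6.** *Fix $\alpha>0$ and $\rho_t\equiv1$, and consider two Gaussian arms of unit variance. There is $c=c(\alpha)>0$ such that, for all $N\ge1$ and $0<\Delta_1\le N^{-1/4}$,*

$$
\mathbb P(\text{BAIR outputs arm }2)\ge c\,N^{-\alpha}\log^{3/2}(2N).
$$

*Consequently, if $\Delta_1=\delta^{1/(3\alpha)}$ and $\delta\to0$, every threshold with error probability at most $2\delta$ satisfies $N=\Omega(R)$, whereas $B=O(\delta^{-1/\alpha})=o(R)$.*

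BAIR always makes at least $N$ recommendations. The uniform $O(B)$ guarantee therefore fails even if $N$ may depend on the instance.

The mechanism is as follows. With constant probability, one poor reward leaves the best arm with a single acceptance at the end of Phase-1. Phase-2 then retests that arm after each new reward. This creates about $\log^2N$ nearly disjoint ways to eliminate it, each of probability about $N^{-\alpha}/\sqrt{\log N}$. Appendix C gives the proof.

## 4 Discussions and Future Work

The analysis of BAIR reduces to one event expressed in the user's own confidence widths. Two questions remain.

**The dependence on $K$.** Yao et al. (2022a) ask how small the threshold can be. Estimate (5) below shows that $N^\alpha$ of order $1/\delta+(K/\delta)^{4/5}$ suffices, up to logarithmic factors. We have not optimized this exponent.

**Beyond BAIR.** Theorem 6 concerns BAIR with an arbitrary threshold. We do not determine whether every algorithm must pay the term $R$.

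## References

P. Armitage, C. K. McPherson and B. C. Rowe. Repeated significance tests on accumulating data. *Journal of the Royal Statistical Society A*, 132:235–244, 1969.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

A. Garivier and E. Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. *Transactions of the American Mathematical Society*, 145:51–73, 1969.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

M. Woodroofe and H. Takahashi. Asymptotic expansions for the error probabilities of some repeated significance tests. *Annals of Statistics*, 10:895–908, 1982.

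F. Yao, C. Li, D. Nekipelov, H. Wang and H. Xu. Learning the optimal recommendation from explorative users. *AAAI*, 2022a. arXiv:2110.03068.

F. Yao, C. Li, D. Nekipelov, H. Wang and H. Xu. Learning from a learning user for optimal recommendations. arXiv:2202.01879, 2022b.

## Appendix A. Omitted Proofs from Section 3

### A.1 Proof of Lemma 2

For $c>0$,

$$
\sum_{s\ge1}e^{-c\sqrt s}\le\int_0^\infty e^{-c\sqrt y}\,dy=\frac2{c^2}. \tag{2}
$$

Since $v_s\ge\sqrt{2L/s}$, we have $\frac s2(\frac14\Delta_i+v_s)^2\ge L+\frac14\Delta_i\sqrt{2Ls}$. The Chernoff bound and (2) give

$$
\mathbb P(\mathcal E_1^c)\le 2e^{-L}\sum_{i}\sum_{s\ge1}e^{-\Delta_i\sqrt{2Ls}/4}\le\frac{32He^{-L}}{L}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 3

Suppose $\mathcal E_x$ holds and arms $1$ and $j\ne1$ have both been sampled. By (1) and $\Delta_1\le\Delta_j$, in Phase-2 we have

$$
\hat\mu_1-\hat\mu_j>\tfrac12\Delta_j-x(w_1+w_j). \tag{3}
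$$

For $x=1$, this shows that $j$ cannot block arm 1, proving the first claim.

Now take $x=2$. Suppose a sampled arm $j\ne1$ is recommended and accepted while $1\in F$. The selection rule gives $w_1\le w_j$, and acceptance gives $\hat\mu_1-\hat\mu_j<w_1+w_j$. So (3) yields $\Delta_j/2<6w_j$, that is, $n_j<144\,\Gamma/\Delta_j^2$.

Fix a moment at which $1\in F$. All values of $\Gamma$ so far are at most $g=2\alpha\log(\rho_1n)$. Each $j\ne1$ has therefore had at most $1+144g/\Delta_j^2$ acceptances in Phase-2, and

$$
n-n_1\le N+K-1+144gH .
$$

Phase-2 recommends arm 1 only when another arm has at least as many acceptances, so $n_1\le\max\{N,\,n-n_1+1\}$. Hence

$$
n\le 2(N+K)+b\log(\rho_1n)\le 2(N+K)+b\log(2\rho_1b)+\frac n2,
$$

where we used $\log y\le y$ at $y=n/(2b)$. Rearranging proves the second claim. $\blacksquare$

### A.3 Proof of Lemma 5

The initialization and each round contain at most $K$ rejections, so it suffices to count completed rounds. Every completed round contains an acceptance. Otherwise the means would stay fixed, and an arm with the largest mean would be rejected. Thus at most $\sqrt{N/\rho_0}$ completed rounds start with $n<\sqrt{N/\rho_0}$. In all later rounds $\Gamma\ge L$, so every $w_i\ge\sqrt{L/N}$.

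Let $f$ be the largest empirical mean at the start of one of these later rounds. Suppose all means are at most $f$ when arm $i$'s turn begins. Only $\hat\mu_i$ changes during the turn, and the turn ends with

$$
\hat\mu_i\le\hat\mu_j-w_i-w_j\le f-2\sqrt{L/N}\quad\text{for some } j\ne i.
$$

By induction over the turns, completing the round lowers the largest mean by at least $2\sqrt{L/N}$.

Put $\theta=(\mu_1+\mu_2)/2$. For $s\le N$ we have $2v_s<3\sqrt L$. So on $\mathcal E_2$, throughout Phase-1, the sampled arms satisfy

$$
\hat\mu_1>\theta-3\sqrt L,\qquad \hat\mu_j<\theta+3\sqrt L\quad(j\ne1).
$$

When a round starts, the last recommendation of arm 1 was rejected, so $\hat\mu_1$ is at most an earlier value of some $\hat\mu_j$ with $j\ne1$. The largest mean therefore starts below $\theta+3\sqrt L$ and always stays above $\theta-3\sqrt L$. At most $3\sqrt N$ later rounds can be completed. Adding the initialization and one unfinished round proves the lemma. $\blacksquare$

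### A.4 Proof of Lemma 4

Let $U_i=\sup_{s\ge1}|\hat\mu_i(s)-\mu_i|/v_s$. These variables are independent. Define

$$
\mathcal G=\{U_1+U_j\le2\text{ for all } j\in[K]\}.
$$

On $\mathcal G$, the event $\mathcal E_2$ holds and $U_1\le1$. By (1), $|\hat\mu_i-\mu_i|\le U_iw_i$ in Phase-2.

*Arm 1 survives on $\mathcal G$.* We show by induction that each eliminated arm $i$ has $i\ne1$ and $\hat\mu_i\le\mu_1$. Its mean never changes afterwards. Let $j$ block $i$ when $i$ is eliminated. If $j\in F$, then $w_j\le w_i$, and

$$
\hat\mu_i\le\mu_j+(U_j-1)w_j-w_i\le\mu_j+(1-U_1)w_i-w_i=\mu_j-U_1w_i .
$$

If $j\notin F$, the induction hypothesis gives $\hat\mu_i\le\mu_1-w_j-w_i<\mu_1-U_1w_i$. Either bound gives $\hat\mu_i\le\mu_1$. For $i=1$, either would contradict $\hat\mu_1\ge\mu_1-U_1w_1$.

*The probability of $\mathcal G$.* We claim that

$$
\mathbb P(U_i>x)=O\big(L^{3/2}e^{-x^2L}\big)\qquad\text{for }\tfrac12\le x\le\tfrac32. \tag{4}
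$$

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale starting at 1 ever reaches $e^z$ with probability at most $e^{-z}$. It applies to $\exp(\lambda S_s-\lambda^2s/2)$, where $S_s=\pm s(\hat\mu_i(s)-\mu_i)$ with either fixed sign.

Set $\eta=(2L)^{-1/2}$. Consider a block $u\le s\le(1+\eta)^2u$, and take $\lambda=xv_u$. If $S_s>xsv_s$ for some $s$ in the block, then with $y=\sqrt{s/u}\in[1,1+\eta]$,

$$
\lambda S_s-\frac{\lambda^2s}2\ge x^2L_u(2y-y^2)\ge x^2L_u(1-\eta^2)\ge x^2L-2+\frac{L_u-L}8 .
$$

This has probability at most $e^{2-x^2L}\min\{1,(N/u)^{\alpha/8}\}$. Sum over both signs and over $u=(1+\eta)^{2k}$ for $k\ge0$. There are $O(1+\eta^{-1}\log N)=O(L^{3/2})$ blocks with $u\le N$. Over the other blocks, the factors $(N/u)^{\alpha/8}$ form a geometric series with sum $O(1/\eta)$. This proves (4).

If $\mathcal G$ fails, then $U_1>1$, or some $U_j>3/2$, or both $U_1>1/2$ and $U_j>1$ for some $j\ne1$. By (4) and independence,

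$$
\mathbb P(\mathcal G^c)=O\big(L^{3/2}e^{-L}+KL^3e^{-5L/4}\big). \tag{5}
$$

Since $L^3e^{-L/4}$ is bounded, the lemma follows. $\blacksquare$

## Appendix B. Proof of Theorem 1

Suppose $\mathcal E_2$ holds and arm 1 is never eliminated. Phase-2 has at most $K-1$ rejections. By Lemmas 3 and 5, BAIR therefore stops and outputs arm 1 after

$$
O\big(N+K\sqrt N+\alpha H\log(2+H)\big)
$$

recommendations. The last term is $O(B)$ because $H\le K/\Delta_1^2$. Indeed, if $\Delta_1\le1$, then $2+H\le(K/(\delta\Delta_1))^2$. If $\Delta_1>1$, the term is $O(K\log K)=O(K^{1+1/(2\alpha)})$.

**(a)** Here $N+K\sqrt N=O(B)$. Also $e^{-L}\le\delta/(2K)$ and $L\ge8H/K$, so Lemma 2 gives $\mathbb P(\mathcal E_1^c)\le2\delta$. On $\mathcal E_1\subseteq\mathcal E_2$, arm 1 survives by Lemma 3.

**(b)** Here $e^{-L}\le\delta/(CK')$, and

$$
L\le\log(CK'/\delta)+\alpha\log(1+\rho_0)=O\big((K')^{2/3}\log C\big).
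$$

The failure probability in Lemma 4 is thus $O(\delta\,C^{-1}\log^{3/2}C)$, with an implied constant depending only on $\alpha$ and $\rho_0$. Fix $C$ large enough that it is at most $2\delta$.

If $K'=K$, then $N+K\sqrt N=O(B)$. Otherwise $K<\log^{3/2}(1/\delta)=O(\sqrt N)$, so $N+K\sqrt N=O(N)=O(R)$. $\blacksquare$

## Appendix C. Proof of Theorem 6

Translate the rewards so that $\mu_2=0$ and $\mu_1=\Delta_1\le1$. Let $X$ be the first reward of arm 1, and define

$$
A=\{|\hat\mu_2(s)|\le4s^{-1/4}\text{ for all }s\ge1\},\qquad D_k=\{X\le-4-2\sqrt{2\alpha\log k}\}.
$$

By the Chernoff bound and (2), $\mathbb P(A)\ge15/16$. By independence, for each fixed $k\ge2$, $\mathbb P(A\cap D_k)$ is bounded below by a positive constant.

For $N\le N_0$, on $A\cap D_{N_0+2}$ arm 1 is rejected every time it is offered after its first acceptance, so BAIR outputs arm 2. It therefore suffices to treat large $N$.

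**Phase-1.** Work on $A\cap D_2$. The initialization offers arms $1,2,1$, and the third recommendation is rejected. Arm 2 then keeps the larger empirical mean and is accepted until Phase-1 ends, with $(n_1,n_2)=(1,N-1)$. This run has only one rejection, so counting time steps in place of acceptances would merely shift $N$ by one.

**Phase-2.** Arm 1 is now offered until it is eliminated or its count reaches $N-1$. Write its further rewards as $\Delta_1-\xi_1,\Delta_1-\xi_2,\dots$, and put $Z_s=(\xi_1+\dots+\xi_s)/\sqrt s$. The $\xi_k$ are independent standard normal variables, independent of $A\cap D_2$.

Let $g=2\alpha\log(2N)$ and $N^{1/8}\le s\le N^{1/4}$. After $s$ further acceptances, $\Gamma\le g$ and $\hat\mu_1\le\Delta_1-\sqrt s\,Z_s/(s+1)$. So arm 2 blocks arm 1 if

$$
Z_s\ge\sqrt{g(1+1/s)}+\frac{s+1}{\sqrt s}\big(\Delta_1+|\hat\mu_2|+w_2\big).
$$

Each term in the last parentheses is $O(N^{-1/4})$. The right side is therefore $\sqrt g+O(\sqrt g\,N^{-1/8})$, which is at most $a:=\sqrt{g+1}$ for large $N$. Hence

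$$
\mathbb P(\text{BAIR outputs arm }2)\ge\mathbb P(A\cap D_2)\;\mathbb P\Big(\max_{N^{1/8}\le s\le N^{1/4}}Z_s\ge a\Big). \tag{6}
$$

**The crossing probability.** Let $Q$ be the standard normal tail. The identity

$$
Q(z)e^{z^2/2}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-zy-y^2/2}\,dy
$$

shows that $Q(z)e^{z^2/2}$ is decreasing, and of order $1/z$ for $z\ge1$. In particular, $Q(a)=\Theta(N^{-\alpha}/\sqrt{\log N})$.

Set $s_1=\lceil N^{1/8}\rceil$ and $s_{k+1}=\lceil e^{32/a^2}s_k\rceil$. For large $N$, consecutive ratios lie in $[e^{32/a^2},e^{33/a^2}]$. The number $m$ of terms not exceeding $N^{1/4}$ is thus $\Theta(\log^2N)$.

The correlation of $Z_{s_k}$ and $Z_{s_{k+d}}$ is $r=\sqrt{s_k/s_{k+d}}\le e^{-16d/a^2}$, so $1-r\ge\frac12\min\{1,16d/a^2\}$. Their sum has variance $2+2r$, which gives

$$
\mathbb P(Z_{s_k}\ge a,\ Z_{s_{k+d}}\ge a)\le Q\Big(a\sqrt{\tfrac2{1+r}}\Big)\le Q(a)e^{-a^2(1-r)/4}\le Q(a)\big(e^{-2d}+e^{-a^2/8}\big).
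$$

Since $me^{-a^2/8}\to0$, Bonferroni's inequality gives, for large $N$,

$$
\mathbb P\Big(\max_{k\le m}Z_{s_k}\ge a\Big)\ge mQ(a)\Big(1-\sum_{d\ge1}e^{-2d}-me^{-a^2/8}\Big)\ge\frac{mQ(a)}2=\Omega\big(N^{-\alpha}\log^{3/2}N\big).
$$

Together with (6), this proves the first claim.

**The consequence.** Let $\Delta_1=\delta^{1/(3\alpha)}$. Substitution gives $B=O(\delta^{-1/\alpha})$. Suppose the error probability is at most $2\delta$. If $N>\Delta_1^{-4}=\delta^{-4/(3\alpha)}$, then $N=\Omega(R)$ already. Otherwise the first claim applies, and

$$
N^\alpha\ge\frac c{2\delta}\log^{3/2}(2N).
$$

This implies $N^\alpha=\Omega(1/\delta)$, so $\log(2N)=\Omega(\log(1/\delta))$. Substituting back gives $N=\Omega(R)$. $\blacksquare$
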